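# A near-optimal 1/k³ method for quadratic-like convex problems on the simplex with a noisy and biased oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

On the simplex with the $l_1$ setup, stochastic fast gradient methods reach the accuracy $\tilde O(L/k^2+\sigma/\sqrt k)$ after $k$ unbiased oracle calls. We show that this rate is not optimal for convex quadratic functions. For this class we obtain the rate $\tilde O(L/k^3+\sigma/\sqrt k)+O(\Delta)$, where $L$ bounds the entries of the Hessian, $\sigma^2$ the variance of each coordinate of the stochastic gradient, and $\Delta$ its bias in the $l_\infty$ norm. The result holds with high probability once $k$ exceeds a polylogarithmic threshold. It extends to composite problems and to functions whose Hessian stays within a fixed factor of an unknown positive semidefinite matrix with diagonal at most $L$. We also prove that, when the dimension $n$ is at least a constant multiple of $k$, no randomized method improves this rate by more than logarithmic factors. Only oracle calls are counted.

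**Keywords:** stochastic optimization, smooth convex optimization, first-order methods, simplex, biased oracle, complexity bounds, probability of large deviations.

## 1 Introduction

We study the minimization of a smooth convex function on the simplex when its gradient is observed with a random noise and a systematic error.

Let $L$ be the Lipschitz constant of the gradient for the $l_1$ norm. With an exact oracle, the fast gradient method with the entropy prox-function has the rate $O(L\ln n/k^2)$ [17]. Lan [11] showed that a noise of level $\sigma$ only adds a term of order $\sigma\sqrt{\ln n/k}$. Devolder [5] obtained this rate without fixing the number of iterations in advance, and treated composite objectives and biased stochastic oracles. His numerical experiments concern a convex quadratic on the simplex with noisy gradients, where $L$ is the largest entry of the Hessian.

For general smooth functions, the exponent 2 cannot be improved: Guzmán and Nemirovski [8] proved a lower bound $\Omega(L/(k^2\ln k))$ for deterministic methods on high-dimensional $l_1$ balls. In the Euclidean setup, quadratics are already worst-case functions. The hard functions of [8] are not quadratic, however, so they do not determine the complexity of the test problem of [5], or of the Lasso with normalized columns.

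Two recent lines of work obtain faster rates from exact information.

- On the $l_1$ ball, Loginov et al. [12] reach the exponent 3 when smoothness is measured in the *Euclidean* norm, and extend an earlier result of Ouyang for quadratics. The nonsmooth case is treated in [3, 13]. For a quadratic, the constant in these smooth bounds is the largest eigenvalue of the Hessian, which can be $n$ times its largest entry.
- Karmarkar, O'Carroll and Sidford [9, 10] solve matrix games with $\tilde O(\epsilon^{-2/3})$ exact products by a matrix $B$ and its transpose. Applied to $\|Bx-b\|_2$, this gives the exponent 3 in the $l_1$ setup for least squares with zero optimal residual.

Methods of this kind store cuts or curvature information, and an error in the stored information affects all later steps. It is therefore not clear that the gain survives a noisy oracle. Estimating every gradient to accuracy $\epsilon$ would multiply the number of iterations by $\sigma^2/\epsilon^2$.

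We prove that the two costs add. Assume that $\kappa^{-1}M\preceq\nabla^2f\preceq M$ for an unknown positive semidefinite matrix $M$ with diagonal at most $L$. Quadratics correspond to $\kappa=1$. For every $\epsilon>0$ with $\epsilon\ge32\Delta$, our method finds an $\epsilon$-solution with high probability using

$$\tilde O\left(\kappa^3+\kappa^{7/3}\Big(\frac L\epsilon\Big)^{1/3}+\frac{\sigma^2}{\epsilon^2}\right)$$

oracle calls (Theorem 3). The result has four further features.

1. The method uses only stochastic gradients at feasible points. It needs no function values and no access to $M$ or to a factor of $M$.
2. The noise needs only a bounded variance in each coordinate, and the bias does not accumulate.
3. Any known convex constraint and any known continuous convex term can be added.
4. For fixed $\kappa$ and large dimension, all three terms of the resulting rate are necessary up to logarithmic factors, already for quadratics (Theorem 4).

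The constants are large, and the subproblems are harder than those of the fast gradient method. We make no claim about running time, nor about the optimality of the dependence on $\kappa$.

Several ingredients come from earlier work. From [9, 10] we take the alternative between making a step and learning a direction of large curvature, the use of a Frobenius norm weighted by the iterates, and prox-centers on dyadic time scales. The averaging step is that of Frank and Wolfe [7]. The correction by a second sample follows mirror-prox [15], with a truncation in the spirit of Catoni [4]. The new element is the way curvature is recorded. We build no approximation of the Hessian. We keep only slabs defined by long secants, and these tolerate errors much larger than $\epsilon$.

Section 2 defines the problem class. Section 3 describes one stage of the method and shows that it halves the error unless many steps are rejected. Section 4 provides the tools to count rejected steps, and Section 5 derives the complexity. Section 6 contains the lower bounds.

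## 2 Quadratic-like problem with stochastic oracle

### 2.1 Problem class and oracle

Let $S_n=\{x\in\mathbb R^n_+:\sum_ix^i=1\}$ with $n\ge2$. We consider

$$\phi^*=\min_{x\in Q}\phi(x),\qquad \phi=f+h, \tag{2.1}$$

where $Q\subset S_n$ is nonempty, closed and convex, and $h$ is convex and continuous on $Q$. Both $Q$ and $h$ are known. We fix a minimizer $x^*$.

**Assumption A.** The function $f$ is twice continuously differentiable near $Q$. There is a matrix $M\succeq0$ with $M_{ii}\le L$ for all $i$ such that

$$\kappa^{-1}M\preceq\nabla^2f(x)\preceq M,\qquad\forall x\in Q.$$

**Assumption B.** A call at $x\in Q$ returns a random vector $G(x,\xi)$ whose distribution, given the past, depends only on $x$. Its mean $g(x)$ and its coordinates satisfy

$$\|g(x)-\nabla f(x)\|_\infty\le\Delta,\qquad \operatorname{Var}G^i(x,\xi)\le\sigma^2\quad(i=1,\dots,n).$$

The numbers $L$, $\kappa\ge1$ and $\sigma$ are known, but $M$ is not. We write $\|w\|_M=\sqrt{w^TMw}$. Since $|M_{ij}|\le L$, we have $\|w\|_M^2\le L\|w\|_1^2$. Since $\phi-\frac1{2\kappa}\|\cdot\|_M^2$ is convex and $x^*$ minimizes $\phi$, we also have

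$$\|x-x^*\|_M^2\le2\kappa(\phi(x)-\phi^*),\qquad\forall x\in Q. \tag{2.2}$$

**Remark 1** The variance condition is weaker than the condition $E\|G-g\|_\infty^2\le\sigma^2$ of [5]. The bias is the approximate-gradient case of [5], for which fast gradient methods need not accumulate errors on bounded sets [1]. We do not treat general $(\delta,L)$-oracles, so there is no conflict with the accumulation theorem of [6].

### 2.2 Setup

Let $\pi=(1/n,\dots,1/n)$ and let $V(x,z)=\sum_ix^i\ln(x^i/z^i)\in[0,+\infty]$ for $x,z\in S_n$. The function $V$ is jointly convex and lower semicontinuous. Moreover

$$V(x,\pi)\le\ln n,\qquad\|\sqrt x-\sqrt z\|_2^2\le V(x,z). \tag{2.3}$$

Roots, squares and inequalities of vectors are taken coordinatewise. We need the three-point inequality in a form that allows zero coordinates.

**Lemma 1** Let $R=\sum_j\lambda_jV(\cdot,c_j)$ with $\lambda_j>0$, and let $\chi$ be a finite convex function on a convex set $K\subset S_n$. If $z$ minimizes $F=\chi+R$ on $K$, then every $u\in K$ with $R(u)<\infty$ satisfies

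$$F(u)\ge F(z)+\Big(\sum_j\lambda_j\Big)V(u,z).$$

*Proof.* Let $z_a=(1-a)z+au$ with $0<a<1$. For each $j$,

$$(1-a)V(z,c_j)+aV(u,c_j)=V(z_a,c_j)+(1-a)V(z,z_a)+aV(u,z_a).$$

Hence $F(z)\le F(z_a)\le(1-a)F(z)+aF(u)-a(\sum_j\lambda_j)V(u,z_a)$. Subtract $(1-a)F(z)$, divide by $a$, and let $a\to0$. □

Gradients are estimated by the median of means [16]. Given an accuracy $s>0$, let $m=\max\{1,\lceil4\sigma^2/s^2\rceil\}$. We denote by $\mathrm{Est}(x)$ the coordinatewise median of $b$ independent averages, each of $m$ oracle answers at $x$. By the inequalities of Chebyshev and Hoeffding,

$$\mathrm{Prob}\big(\|\mathrm{Est}(x)-g(x)\|_\infty>s\big)\le ne^{-b/8}. \tag{2.4}$$

### 2.3 Examples

**Quadratic problems.** For $f(x)=\frac12x^TAx+c^Tx$ with $A\succeq0$, take $M=A$, $\kappa=1$ and $L=\max_{i,j}|A_{ij}|$. This covers the test problem of [5], the minimum-norm point of a polytope given by its vertices, and the dual of the minimum enclosing ball problem.

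**Lasso.** The ball $\|v\|_1\le R$ is the image of $S_{2n}$ under $(x^+,x^-)\mapsto R(x^+-x^-)$. This change of variables preserves $\kappa$ and replaces $(L,\sigma,\Delta)$ by $(LR^2,\sigma R,\Delta R)$. For $\frac12\|Av-c\|_2^2+\lambda\|v\|_1$, the constant $L$ is the largest squared norm of a column of $A$, and $R$ is any bound on the $l_1$ norm of a solution. The noise can come from sampling rows.

**Generalized linear models.** Let $f(x)=\sum_jl_j(\langle a_j,x\rangle)$, where $1/\kappa\le l_j''\le1$ on the range of $\langle a_j,\cdot\rangle$ over $Q$. Then $M=\sum_ja_ja_j^T$ is admissible. After scaling, logistic regression with $|\langle a_j,x\rangle|\le\rho$ has $\kappa\le e^\rho$.

## 3 Stochastic Secant Cut Method

### 3.1 Scheme

The method works in stages. A stage starts from a point $x_0$ with error at most $\epsilon$ and tries to halve this error in $T$ iterations.

The idea is easiest to see when $\kappa=1$. By (2.2), $x^*$ is within $M$-distance $O(\sqrt\epsilon)$ of $x_0$. Conditional gradient steps halve the error in $T$ iterations as long as they move towards points within the much larger distance $\sqrt{T\epsilon}$. We test this with a secant. When the test fails, the secant defines a thin slab that contains $x^*$, and we restrict all later steps to this slab.

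Let $T=2^J$ and let $\beta\in(0,1)$ be the allowed failure probability. The coefficients are

$$\Lambda=(J+1)\ln n+2\ln\frac2\beta,\qquad\gamma=\frac{32\Lambda}{T\epsilon},\qquad\omega=\frac{32\Lambda}T,\qquad\theta=\frac{T\epsilon}{1024\,\kappa}.$$

The estimator uses

$$s=\frac\epsilon{64}\sqrt{\frac T\Lambda},\qquad b=\Big\lceil8\ln\frac{2n(2T+1)}\beta\Big\rceil.$$

For $0\le j\le J$, split $\{1,\dots,T\}$ into consecutive *blocks* of length $2^j$. Let $I_j(t)$ be the block of that length which contains $t$. The scheme generates points $z_t$, and $\bar z_I$ denotes their average over a block $I$. The *center* $c_I$ is the average over the preceding block of the same length, or $\pi$ if there is none. Iteration $t$ uses the prox-function

$$R_t(z)=V(z,p_{t-1})+\sum_{j=1}^J2^{-j}V(z,c_{I_j(t)}),$$

which depends only on earlier iterations. Finally, $\psi$ denotes coordinatewise projection on $[-1,1]$.

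**Stochastic Secant Cut Method (SSCM), one stage**

- **Initialization.** Set $K_0=Q$, $p_0=\pi$ and $A_0=T\gamma/8$. Compute $G_0=\mathrm{Est}(x_0)$.
- **Iteration** $t=1,\dots,T$
  1. Compute $G_t=\mathrm{Est}(x_{t-1})$. For $a\in[0,\gamma]$ define
  $$Z_t(a)=\arg\min_{z\in K_{t-1}}\{a(\langle G_t,z\rangle+h(z))+R_t(z)\}.$$
  2. If $R_t(Z_t(a))>\omega$ for all $a\in[0,\gamma]$, set $\gamma_t=0$, $K_t=K_{t-1}$ and go to step 4. Otherwise let $a_t$ be the largest $a\in[0,\gamma]$ with $R_t(Z_t(a))\le\omega$. The *trial point* is $y_t=Z_t(a_t)$.
  3. Compute $e_t=\mathrm{Est}(y_t)-G_0$ and $q_t=\langle e_t,y_t-x_0\rangle$.
     - If $q_t\le\theta$, *accept*: set $\gamma_t=a_t$ and $K_t=K_{t-1}$.
     - If $q_t>\theta$, *reject*: set $\gamma_t=0$ and
     $$K_t=\{z\in K_{t-1}:|\langle e_t,z-x_0\rangle|\le3\sqrt{\kappa\epsilon q_t}\}.$$
  4. Set $z_t=Z_t(\gamma_t)$, $A_t=A_{t-1}+\gamma_t$ and $x_t=x_{t-1}+\frac{\gamma_t}{A_t}(z_t-x_{t-1})$.
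  5. Let $\bar G_t$ be the average of $m$ new oracle answers at $x_{t-1}$. Set
  $$\psi_t=\psi(\gamma_t(\bar G_t-G_t)),\qquad p_t^i=\frac{z_t^ie^{-\psi_t^i}}{\sum_lz_t^le^{-\psi_t^l}}.$$
- **Approximate solution.** Return $x_T$.

The domain of $R_t$ is a face of $S_n$, on which $R_t$ is continuous and strictly convex. If this face meets $K_{t-1}$, then $Z_t(a)$ is unique and continuous in $a$, so step 2 is well defined. Otherwise the stage stops and returns $x_0$. This will not happen on the event constructed below.

In the rest of this section and in Section 4, we assume

$$\phi(x_0)-\phi^*\le\epsilon,\qquad\Delta\le\epsilon/64,\qquad T\ge2^{22}\kappa^3. \tag{3.1}$$

In particular $J\ge22$ and $\Lambda\ge16$.

### 3.2 Probability of large deviation

Both $\gamma_t$ and $z_t$ depend on the noise in $G_t$. Step 5 compensates for this dependence. Write $d_t=g(x_{t-1})-G_t$ and

$$\zeta_t=\langle\psi_t,x^*\rangle+\ln\sum_iz_t^ie^{-\psi_t^i}-\gamma_t\langle d_t,x^*-z_t\rangle.$$

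For iterations that are not performed, put $\zeta_t=\gamma_t=0$. Whenever $V(x^*,z_t)$ is finite,

$$V(x^*,p_t)-V(x^*,z_t)=\zeta_t+\gamma_t\langle d_t,x^*-z_t\rangle. \tag{3.2}$$

**Lemma 2** With probability at least $1-\beta$, every estimate $\mathrm{Est}(x)$ computed in the stage is within $s$ of $g(x)$ in the $l_\infty$ norm, and

$$\sum_{t=1}^T\zeta_t\le\Lambda+2\ln(2/\beta).$$

*Proof.* There are at most $2T+1$ estimates. By (2.4), the first statement fails with probability at most $\beta/2$.

Condition on everything that precedes step 5 of iteration $t$. The vector $\bar G_t-G_t$ has mean $d_t$, and each coordinate has second moment at most $v_t=\|d_t\|_\infty^2+\sigma^2/m$. For all real $y$ we have $e^{\psi(y)}\le1+y+y^2$. Therefore

$$Ee^{\pm\psi_t^i}\le1\pm\gamma_td_t^i+\gamma_t^2v_t.$$

Hölder's inequality with weights $x^*$, and linearity with weights $z_t$, give

$$Ee^{\langle\psi_t,x^*\rangle}\le e^{\gamma_t\langle d_t,x^*\rangle+\gamma_t^2v_t},\qquad E\sum_iz_t^ie^{-\psi_t^i}\le e^{-\gamma_t\langle d_t,z_t\rangle+\gamma_t^2v_t}.$$

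By the Cauchy–Schwarz inequality, $E\exp(\zeta_t/2-\gamma_t^2v_t)\le1$. Iterating these conditional bounds and applying Markov's inequality, we get

$$\sum_t\zeta_t\le2\sum_t\gamma_t^2v_t+2\ln(2/\beta)$$

with probability at least $1-\beta/2$. When all estimates are accurate, $v_t\le2s^2$. It remains to note that $4T\gamma^2s^2=\Lambda$. □

We call this event $\mathcal E$. The rest of the analysis of a stage is deterministic and takes place on $\mathcal E$.

### 3.3 General convergence rate

For a trial point, define the exact counterparts of the quantities in step 3:

$$w_t=y_t-x_0,\qquad\bar e_t=\nabla f(y_t)-\nabla f(x_0),\qquad\bar q_t=\langle\bar e_t,w_t\rangle.$$

We have $\bar e_t=Hw_t$, where $H$ is the average Hessian on $[x_0,y_t]$. Since $\kappa^{-1}M\preceq H\preceq M$,

$$\|w_t\|_M^2\le\kappa\bar q_t,\qquad|\langle\bar e_t,w\rangle|\le\sqrt{\bar q_t}\,\|w\|_M\quad\forall w\in\mathbb R^n. \tag{3.3}$$

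**Lemma 3** On $\mathcal E$:

1. If $y_t$ is accepted, then $\|w_t\|_M^2\le2\kappa\theta$.
2. If $y_t$ is rejected, then $\bar q_t\ge\theta/2$, and $\langle\bar e_t,z-x_0\rangle^2\le32\kappa\epsilon\bar q_t$ for all $z\in K_t$.
3. The point $x^*$ belongs to every $K_t$.

*Proof.* For all $z\in Q$ we have $|\langle e_t-\bar e_t,z-x_0\rangle|\le\nu:=4(s+\Delta)$. By (3.1), both $s$ and $\Delta$ are at most $\epsilon\sqrt T/256$. Using also $T\ge4096\kappa^2$, we obtain

$$\nu\le\epsilon\sqrt T/32=\sqrt{\kappa\epsilon\theta}\le\theta/2.$$

An accepted point thus has $\bar q_t\le2\theta$, and the first statement follows from (3.3).

For a rejected point, $q_t/2\le\bar q_t\le2q_t$ and $\nu\le\sqrt{\kappa\epsilon q_t}$. Every $z\in K_t$ therefore satisfies $|\langle\bar e_t,z-x_0\rangle|\le4\sqrt{\kappa\epsilon q_t}$, which gives the second statement. Finally, by (2.2) and (3.3),

$$|\langle e_t,x^*-x_0\rangle|\le\sqrt{2q_t}\sqrt{2\kappa\epsilon}+\nu\le3\sqrt{\kappa\epsilon q_t}.$$

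So no cut removes $x^*$. □

**Theorem 1** Under Assumptions A and B and condition (3.1), on $\mathcal E$ the stage performs all $T$ iterations, and

$$A_T(\phi(x_T)-\phi^*)+\sum_{t=1}^TR_t(z_t)\le8\Lambda. \tag{3.4}$$

If, in addition, at most $T/4$ trial points are rejected, then $\phi(x_T)-\phi^*\le\epsilon/2$.

*Proof.* Suppose that $R_t(x^*)<\infty$, as is the case for $t=1$. Since $x^*\in K_{t-1}$, iteration $t$ is well defined. Lemma 1 gives

$$\begin{aligned}&\gamma_t[\langle G_t,z_t-x^*\rangle+h(z_t)-h(x^*)]+R_t(z_t)\\&\qquad\le V(x^*,p_{t-1})-V(x^*,z_t)+\sum_{j=1}^J2^{-j}[V(x^*,c_{I_j(t)})-V(x^*,z_t)].\end{aligned} \tag{3.5}$$

In particular $V(x^*,z_t)$ is finite. The point $p_t$ has the same support as $z_t$, and each center is $\pi$ or an average of earlier points. By induction, all iterations are well defined.

We sum (3.5) over $t$. For a fixed level $j$, convexity of $V(x^*,\cdot)$ gives

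$$\sum_t2^{-j}[V(x^*,c_{I_j(t)})-V(x^*,z_t)]\le\sum_{|I|=2^j}[V(x^*,c_I)-V(x^*,\bar z_I)]\le\ln n,$$

because $\bar z_I$ is the center of the next block. The terms with $p_{t-1}$ telescope by (3.2), and this replaces $G_t$ by $g(x_{t-1})$ on the left. Replacing $g$ by $\nabla f$ costs at most $2\Delta T\gamma\le\Lambda$. With Lemma 2, we obtain

$$\sum_t\gamma_t[\langle\nabla f(x_{t-1}),z_t-x^*\rangle+h(z_t)-h(x^*)]+\sum_tR_t(z_t)\le(J+1)\ln n+\sum_t\zeta_t+\Lambda\le3\Lambda. \tag{3.6}$$

If $\gamma_t>0$, then $z_t$ is an accepted point, and $x_{t-1}$ is a convex combination of $x_0$ and accepted points. By Lemma 3,

$$\|z_t-x_{t-1}\|_M^2\le8\kappa\theta=T\epsilon/128.$$

The upper bound on the Hessian and the convexity of $f$ and $h$ now give, for every $t$,

$$\begin{aligned}&A_t(\phi(x_t)-\phi^*)-A_{t-1}(\phi(x_{t-1})-\phi^*)\\&\qquad\le\gamma_t[\langle\nabla f(x_{t-1}),z_t-x^*\rangle+h(z_t)-h(x^*)]+\frac{\gamma_t^2}{2A_t}\cdot\frac{T\epsilon}{128}.\end{aligned}$$

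Since $A_t\ge T\gamma/8$, the last terms sum to at most $\gamma T\epsilon/32=\Lambda$. Also $A_0(\phi(x_0)-\phi^*)\le4\Lambda$. Together with (3.6), this proves (3.4).

Consider an iteration without rejection in which $\gamma_t<\gamma$. Either it has no trial point and $R_t(z_t)>\omega$, or $R_t(z_t)=\omega$ by continuity and the maximality of $a_t$. By (3.4), there are at most $8\Lambda/\omega=T/4$ such iterations. If there are also at most $T/4$ rejections, then $A_T\ge T\gamma/2=16\Lambda/\epsilon$, and (3.4) gives the conclusion. □

**Remark 2** The constant $L$ has not been used so far. Within a stage, it serves only to bound the number of rejections.

## 4 The geometry of the trial points

We first show that all trial points lie below one vector of small $l_1$ norm. The proof is a dyadic chaining argument of Rademacher–Menshov type.

**Lemma 4** On $\mathcal E$, there is a vector $\mu>0$ with $\|\mu\|_1\le256J\Lambda$ such that $y_t\le\mu$ for every trial point and $c_I\le\mu$ for every block.

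*Proof.* For a block $I$ with $|I|\ge2$, let $D_I=|I|^{-1}\sum_{t\in I}V(z_t,c_I)$. By (3.4),

$$\sum_ID_I+\sum_tV(z_t,p_{t-1})\le8\Lambda.$$

Let $I'$ and $I''$ be the halves of $I$. By convexity, $V(\bar z_I,c_I)\le D_I$ and $V(\bar z_{I'},c_I)+V(\bar z_{I''},c_I)\le2D_I$. Passing through $\sqrt{c_I}$ and using (2.3),

$$\|\sqrt{\bar z_{I'}}-\sqrt{\bar z_I}\|_2^2+\|\sqrt{\bar z_{I''}}-\sqrt{\bar z_I}\|_2^2\le8D_I.$$

Similarly, $R_t(y_t)\le\omega$ gives $\|\sqrt{y_t}-\sqrt{z_t}\|_2^2\le2\omega+2V(z_t,p_{t-1})$. Define

$$\mu=\pi+(J+2)\Big[\bar z_{\{1,\dots,T\}}+\sum_{I'\text{ half of }I}(\sqrt{\bar z_{I'}}-\sqrt{\bar z_I})^2+\sum_{\text{trial points}}(\sqrt{y_t}-\sqrt{z_t})^2\Big].$$

Follow the blocks $I_J(t)\supset\dots\supset I_0(t)=\{t\}$. This writes each of $\sqrt{z_t}$ and $\sqrt{y_t}$ as a sum of at most $J+2$ vectors whose squares appear in the bracket. By the Cauchy–Schwarz inequality, $z_t\le\mu$ and $y_t\le\mu$. Each center is $\pi$ or an average of points $z_t$, so it is also below $\mu$. Finally,

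$$\|\mu\|_1\le1+(J+2)(1+64\Lambda+2T\omega)\le256J\Lambda.\qquad\square$$

Let $B=M^{1/2}$. This matrix and the subspace in the next lemma appear only in the analysis.

**Lemma 5** Let $\ell$ be a power of two with $2\le\ell\le T$. On $\mathcal E$, there is a subspace $U$ of dimension at most $2T/\ell$ such that every trial point satisfies

$$\operatorname{dist}(Bw_t,U)^2\le2^{15}\ell^2J\Lambda^2\frac L{T^2},$$

where the distance is Euclidean.

*Proof.* Let $r=T/\ell$ and $N=B\operatorname{diag}(\sqrt\mu)$. Then $\|N\|_F^2=\sum_i\mu^iM_{ii}\le L\|\mu\|_1$. Hence every singular value of $N$ after the first $r$ has square at most $L\|\mu\|_1/r$.

Let $U$ be spanned by the first $\min\{r,n\}$ left singular vectors of $N$ and by the $r$ vectors $B(c_I-x_0)$ with $|I|=\ell$.

Let $c$ be the center of the block of length $\ell$ that contains $t$. From $R_t(y_t)\le\omega$ we get $V(y_t,c)\le\ell\omega$. As $y_t,c\le\mu$,

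$$\sum_i\frac{(y_t^i-c^i)^2}{\mu^i}\le4\|\sqrt{y_t}-\sqrt c\|_2^2\le4\ell\omega.$$

Now $Bw_t=B(c-x_0)+N\operatorname{diag}(\mu)^{-1/2}(y_t-c)$, and the first term belongs to $U$. Thus the squared distance is at most $4\ell\omega L\|\mu\|_1/r$. Substitute the values of $\omega$ and $r$, and apply Lemma 4. □

The last lemma shows that only a few nearly orthogonal cuts can be made close to a subspace of small dimension.

**Lemma 6** Let $U$ be a subspace of $\mathbb R^n$. Suppose that vectors $u_k,v_k$ satisfy, for $k=1,\dots,F$,

$$\|v_k\|_2\le1,\quad\langle v_k,u_k\rangle=1,\quad\|u_k\|_2^2\le\kappa,\quad\sum_{j<k}\langle v_j,u_k\rangle^2\le\frac14,\quad\operatorname{dist}(u_k,U)\le\frac14.$$

Then $F\le8\kappa\dim U$.

*Proof.* Let $H_k=\sum_{j<k}v_jv_j^T$ and $P_k=(\mathrm{Id}+H_k)^{-1}$. Let $\Pi$ be the orthogonal projector on $U$.

Since $a^2/(1+a)^2\le a/4$ for $a\ge0$, we have $(\mathrm{Id}-P_k)^2\preceq H_k/4$. Thus $\|u_k-P_ku_k\|_2\le1/4$ and $\langle P_kv_k,u_k\rangle\ge3/4$. As $\|P_kv_k\|_2\le1$, it follows that $\langle P_kv_k,\Pi u_k\rangle\ge1/2$. Hence $\|\Pi P_kv_k\|_2^2\ge1/(4\kappa)$.

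By the Sherman–Morrison formula,

$$\operatorname{tr}(\Pi P_k)-\operatorname{tr}(\Pi P_{k+1})=\frac{\|\Pi P_kv_k\|_2^2}{1+v_k^TP_kv_k}\ge\frac1{8\kappa}.$$

The traces start at $\dim U$ and remain nonnegative. □

## 5 Choice of the stage length and complexity

Let $\ell$ be the smallest power of two with $\ell\ge2^{22}\kappa^3$. We choose for $T=2^J$ the smallest power of two such that

$$T\ge\ell,\qquad T^3\ge2^{30}\kappa\,\ell^2J\Lambda^2\frac L\epsilon. \tag{5.1}$$

**Theorem 2** Suppose that Assumptions A and B hold, $\phi(x_0)-\phi^*\le\epsilon$ and $\Delta\le\epsilon/64$. With the choice (5.1), one stage of the SSCM returns a point with $\phi(x_T)-\phi^*\le\epsilon/2$ with probability at least $1-\beta$. It makes $O(b(T+\Lambda\sigma^2/\epsilon^2))$ oracle calls.

*Proof.* We work on $\mathcal E$. By Lemma 5 and (5.1), every trial point satisfies $\operatorname{dist}(Bw_t,U)^2\le\theta/32$.

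Let $F_0=\lfloor16\kappa T/\ell\rfloor$. Suppose that rejections occur at times $t_1<\dots<t_{F_0+1}$. By (3.3), there are vectors $v_k$ with $\|v_k\|_2\le1$ and

$$\langle v_k,Bw\rangle=\frac{\langle\bar e_{t_k},w\rangle}{\sqrt{\bar q_{t_k}}}\qquad\forall w\in\mathbb R^n.$$

Put $u_k=Bw_{t_k}/\sqrt{\bar q_{t_k}}$. Then $\langle v_k,u_k\rangle=1$, and $\|u_k\|_2^2\le\kappa$ by (3.3). Since $\bar q_{t_k}\ge\theta/2$, we have $\operatorname{dist}(u_k,U)\le1/4$.

For $j<k$, the point $y_{t_k}$ belongs to $K_{t_j}$. Lemma 3 therefore gives

$$\sum_{j<k}\langle v_j,u_k\rangle^2\le F_0\frac{32\kappa\epsilon}{\theta/2}=\frac{2^{16}\kappa^2F_0}T\le\frac{2^{20}\kappa^3}\ell\le\frac14.$$

Lemma 6 yields $F_0+1\le16\kappa T/\ell$, a contradiction. So there are at most $F_0\le T/4$ rejections, and Theorem 1 applies.

The number of calls is at most $(2T+1)bm+Tm$, where $m\le1+2^{14}\Lambda\sigma^2/(T\epsilon^2)$. □

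We can now state the main result.

**Theorem 3** Suppose that Assumptions A and B hold. Let $\beta\in(0,1)$ and let $\epsilon>0$ satisfy $\epsilon\ge32\Delta$. Put $\Gamma=\ln\big(n\kappa(2+L/\epsilon)/\beta\big)$. There is a method that makes at most

$$C\,\Gamma^3\left(\kappa^3+\kappa^{7/3}\Big(\frac L\epsilon\Big)^{1/3}+\frac{\sigma^2}{\epsilon^2}\right) \tag{5.2}$$

oracle calls, all in $Q$, and returns $\hat x\in Q$ with

$$\mathrm{Prob}(\phi(\hat x)-\phi^*\le\epsilon)\ge1-\beta.$$

Here $C$ is an absolute constant.

*Proof.* Let $S$ be the smallest nonnegative integer with $2^S\epsilon\ge4L$, and let $\beta'=\beta/(S+1)$.

Take any $\bar x\in Q$. Compute $G=\mathrm{Est}(\bar x)$ with accuracy $\epsilon/8$ and failure probability $\beta'$. Let $x$ minimize $\langle G,\cdot\rangle+h$ on $Q$. If the estimate is accurate, then

$$\phi(x)-\phi^*\le\langle\nabla f(\bar x)-G,x-x^*\rangle+\tfrac12\|x-\bar x\|_M^2\le2(\epsilon/8+\Delta)+2L\le2^S\epsilon.$$

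Starting from $x$, run successive stages with input accuracies $\epsilon_j=2^j\epsilon$ for $j=S,\dots,1$, each with failure probability $\beta'$. Since $\Delta\le\epsilon_j/64$, Theorem 2 applies as long as the earlier steps have succeeded. A union bound gives the stated probability.

It remains to count the calls. Let $\lambda=\ln(2n/\beta')$. As $\Lambda\le(J+1)\lambda$, the second condition in (5.1) holds when

$$\frac T{J+1}\ge X_j:=\big(2^{30}\kappa\ell^2\lambda^2L/\epsilon_j\big)^{1/3}.$$

Stage $j$ therefore has $T=O(\kappa^3+X_j\ln(2+X_j))$. It follows that $S$, $\lambda$, $J$ and $b$ are $O(\Gamma)$, and that $\Lambda=O(\Gamma^2)$. The cost of stage $j$ is

$$O\big(\Gamma\kappa^3+\Gamma^{8/3}\kappa^{7/3}(L/\epsilon_j)^{1/3}+\Gamma^3\sigma^2/\epsilon_j^2\big).$$

The last two terms form geometric series in $j$. The initial estimate costs $O(\Gamma(1+\sigma^2/\epsilon^2))$. Summing gives (5.2). □

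**Remark 3** Each gradient is estimated only to an accuracy of order $\epsilon\sqrt{T/\Lambda}$. This is why the noise term in (5.2) is not multiplied by the number of iterations.

## 6 Lower complexity bounds

In this section $Q=S_n$ and $h=0$. Let $\mathrm{Risk}(k)$ be the infimum of the accuracies that a randomized method with $k$ oracle calls can guarantee, with probability at least $2/3$, on every instance satisfying Assumptions A and B.

Lower bounds of order $k^{-3}$ on $l_1$ balls are known; see [12] and its references. We give a direct proof that covers quadratics and randomized methods together. It follows the Wishart approach of Braverman, Hazan, Simchowitz and Woodworth [2].

Call a matrix *$p$-Wishart* if it is distributed as $XX^T$, where $X$ is a $p\times p$ standard Gaussian matrix. This law is orthogonally invariant. We use two classical facts [14, Section 3.2].

- **(W1)** If $Y$ is $p$-Wishart, then $Y_{11}\sim\chi^2_p$. The rest of its first column is $\sqrt{Y_{11}}\,\eta$, with $\eta$ standard Gaussian. The Schur complement of $Y_{11}$ is $(p-1)$-Wishart. Moreover $Y_{11}$, $\eta$ and this complement are independent.
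- **(W2)** If $X$ is a $(p-1)\times p$ standard Gaussian matrix and $a\ne0$ is fixed, then $\|a\|_2^2/\big(a^T(XX^T)^{-1}a\big)\sim\chi^2_2$.

**Theorem 4** There is an absolute constant $c>0$ such that, for all $k\ge1$ and $n\ge640(k+1)$,

$$\mathrm{Risk}(k)\ge c\Big(\frac L{k^3}+\frac\sigma{\sqrt k}+\Delta\Big).$$

This holds even when $f$ is restricted to convex quadratic functions, linear functions included.

*Proof.* We bound the risk by each term separately.

*The smooth term.* Let $d=640(k+1)/2$, and let $W=XX^T/d$ with $X$ a $d\times d$ standard Gaussian matrix. Define

$$F(u)=\tfrac12u^TWu-u^1,\qquad Px=d^2(x^i-x^{d+i})_{i\le d},\qquad f(x)=\frac L{2d^4}F(Px).$$

The oracle is exact. The map $P$ sends $S_n$ onto the $l_1$ ball of radius $d^2$. Assumption A holds with $\kappa=1$ when all $W_{ii}\le2$, and this fails with probability at most $de^{-d/8}\le1/20$.

We first find a good feasible point. Let $X'$ consist of the last $d-1$ rows of $X$. Let $a$ be the coefficients of the projection of the first row on these rows, and put $\bar u=(1,-a)$. Then $d\,\bar u^TW\bar u\sim\chi_1^2$, which exceeds 4 with probability less than $1/20$.

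Given $X'$, the vector $a$ is centered Gaussian with covariance $(X'X'^T)^{-1}$. By (W2), $\|a\|_2^2$ is distributed as a ratio $\chi^2_{d-1}/\chi^2_2$ of independent variables. Since $\mathrm{Prob}(\chi_2^2<y)\le y/2$, this ratio exceeds $10(d-1)$ with probability at most $1/20$. Outside these two events,

$$\|\tfrac d4\bar u\|_1\le\tfrac d4\sqrt d\sqrt{10d}\le d^2,\qquad F(\tfrac d4\bar u)\le-\tfrac d8. \tag{6.1}$$

Now fix the random seed of the method. Each call can be simulated with one product by $W$, and we treat the output $\hat x$ as one more call. Adding directions if necessary, the method knows $W$ on a subspace $E_t$ of dimension $t$ after $t$ calls, and $P\hat x\in E_{k+1}$.

Minimizing $F$ over the component in $E_t$ leaves a function on $E_t^\perp$ of the form

$$u\mapsto\tfrac12u^TY_tu-\langle r_t,u\rangle-\tfrac12\alpha_t.$$

Here $Y_t$ is the Schur complement, while $r_t$ and $\alpha_t$ are determined by the observed products. Initially $\|r_0\|_2=1$ and $\alpha_0=0$. By (W1), orthogonal invariance and induction, $dY_t$ is $(d-t)$-Wishart conditionally on these products.

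Let $p=d-t$, and let $\rho$ be the component of $r_t$ along the next unit direction in $E_t^\perp$. Let $r_t'$ be the remaining part of $r_t$. One step of Gaussian elimination gives

$$\alpha_{t+1}=\alpha_t+\frac{d\rho^2}\tau,\qquad r_{t+1}=r_t'-\frac{\rho\,\eta}{\sqrt\tau},$$

where $\tau\sim\chi^2_p$ and $\eta\sim N(0,\mathrm{Id}_{p-1})$ are independent of each other and of the past. Since $E[1/\tau]=1/(p-2)$, the conditional mean increments of $\alpha_t$ and of $d\|r_t\|_2^2$ both equal $d\rho^2/(p-2)$. Using $\rho^2\le\|r_t\|_2^2$, we obtain for $t\le k+1$

$$E\|r_t\|_2^2\le\frac{d-1}{d-t-1},\qquad E\alpha_t=d\,(E\|r_t\|_2^2-1)\le2t.$$

By Markov's inequality, $\alpha_{k+1}\le40(k+1)=d/8$ with probability at least $19/20$. In that case $F(P\hat x)\ge-\alpha_{k+1}/2\ge-d/16$.

Compare this with (6.1). With probability at least $4/5$, the instance is admissible and the error is at least $L/(32d^3)$. Averaging over the seed and over $W$, some fixed admissible instance produces this error with probability at least $4/5$.

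*The noise term.* Consider $f_i(x)=-ax^i$ for $i=1,2$, with a scalar $a>0$. An error below $a/2$ on $f_i$ requires $\hat x^i>1/2$, and these two events are disjoint. Add independent $N(0,\sigma^2)$ noise to the first two coordinates of the gradient, and take $a=\sigma/(4\sqrt k)$. The relative entropy between the two laws of the observations is $ka^2/\sigma^2=1/16$. By Pinsker's inequality, their total variation distance is below $1/4$. One of the two success probabilities is thus below $5/8$, so $\mathrm{Risk}(k)\ge\sigma/(8\sqrt k)$.

*The bias term.* Take the same two functions with $a=\Delta$, and an oracle that always returns zero. The method cannot distinguish them, so $\mathrm{Risk}(k)\ge\Delta/2$. □

**Corollary 1** For each fixed $\kappa\ge1$, there is a constant $C_\kappa$ such that, whenever $C_\kappa\ln^3n\le k\le n/640-1$,

$$c\Big(\frac L{k^3}+\frac\sigma{\sqrt k}+\Delta\Big)\le\mathrm{Risk}(k)\le C_\kappa\Big(\frac{L\ln^9n}{k^3}+\frac{\sigma\ln^{3/2}n}{\sqrt k}\Big)+32\Delta.$$

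*Proof.* The lower bound is Theorem 4. For the upper bound, apply Theorem 3 with $\beta=1/3$ and any positive $\epsilon$ at least equal to the right-hand side. Then $L/\epsilon\le k^3\le n^3$, so $\Gamma=O(\ln(n\kappa))$. For $C_\kappa$ large enough, each of the three terms in (5.2) is at most $k/3$. □

**Remark 4** With an exact oracle, the SSCM is deterministic. By the lower bound of [8], Assumption A therefore cannot be replaced by $l_1$-smoothness alone. We do not know whether the same rate holds under only the one-sided condition $0\preceq\nabla^2f\preceq M$.
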